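\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\inte}{int}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\title{Linear and nonlinear cascade realizations for quantum covariance assignment over pure-loss links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cascade of linear quantum systems can generate any pure Gaussian state at remote sites, provided that no photons are lost between the sites. This paper determines, up to boundary points, all covariance matrices that can be assigned to $N$ remote modes when the links are one-way pure-loss channels. The number of channels and the size of the nodes are unrestricted. For linear nodes, the assignable set is an explicit sum of $N$ scaled copies of the set of quantum covariance matrices. For arbitrary nonlinear nodes, it is the same set with every transmissivity above $1/2$ replaced by $1$. Hence, if every link loses at least half of its photons, linear time-invariant cascades approximate every covariance matrix that any one-way protocol can produce, including protocols with non-Gaussian error correction. The infimum of every nonnegative quadratic cost is obtained in closed form. We also show that stable time-invariant cascades approximate every state that a one-way protocol can prepare over the same links.
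\end{abstract}

\noindent\textit{Key words:} Linear quantum system, Nonlinear quantum system, Cascade realization, Covariance assignment, Photon loss, Gaussian state.

\section{Introduction}

A specification for a noisy system is often a requirement on second moments. The theory of \emph{covariance assignment}~\cite{HS87} therefore asks which steady-state covariance matrices a given control architecture can produce, and how to produce each of them. The question has particular weight for quantum oscillators, because the covariance matrix determines a zero-mean Gaussian state, and with it the squeezing and entanglement of that state~\cite{W12}. The linear quantum systems that dissipate into a prescribed pure Gaussian state were parametrized in~\cite{KY12}.

Our starting point is the work of Ma, Woolley, Petersen and Yamamoto~\cite{MWPY}. They proved that every $N$-mode pure Gaussian state is the unique steady state of a \emph{cascade} of $N$ oscillators, each driven by the output field of its predecessor. They point out that this structure allows the oscillators to be far apart. Their theorem assumes lossless connections, however, and a long connection loses photons. Loss is a principal obstacle for the related schemes that stabilize entanglement between remote qubits~\cite{SRZ12,I24}. Two questions arise. Which covariance matrices can a linear cascade assign when its links are lossy? How much more can be done with nonlinear nodes, which may encode, measure and correct errors?

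We answer both questions for any number of sites. Let $\eta=(\eta_1,\dots,\eta_{N-1})$ list the transmissivities of the links. In~\eqref{Vset} we define a closed convex set $\mathcal V(\eta)$, described by $N$ linear matrix inequalities. The first result concerns the \emph{linear realization}. Every covariance matrix assigned by a linear cascade lies in $\mathcal V(\eta)$, and every interior point of $\mathcal V(\eta)$ is assigned exactly (Theorem~\ref{thm:lin}).

The second and main result concerns the \emph{nonlinear realization}. Put
\begin{equation}\label{etabar}
\bar\eta_j=\begin{cases}\eta_j,&\eta_j\le 1/2,\\ 1,&\eta_j>1/2.\end{cases}
\end{equation}
With arbitrary nodes, the same two statements hold for the set $\mathcal V(\bar\eta)$ (Theorem~\ref{thm:main}). Thus, for covariance assignment, nonlinearity either removes the loss of a link entirely or does nothing to it. In particular, if all $\eta_j\le1/2$, linear nodes are optimal for every objective that is a continuous function of the covariance matrix. The result also gives the lossy form of the theorem of~\cite{MWPY}: a zero-mean pure Gaussian state can be generated to arbitrary accuracy if and only if it is unentangled across every link with $\eta_j\le1/2$. The proof combines a bound valid for all one-way protocols (Theorem~\ref{thm:bound}) with a construction that approximates the output of any such protocol by the steady state of a time-invariant cascade (Theorem~\ref{thm:auto}).

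The closest earlier results concern two end parties. Gaussian operations cannot correct Gaussian errors~\cite{NFC09} or serve as quantum repeaters~\cite{NGGL14,AS26a}. Lami, Khatri, Adesso and Wilde~\cite{LKAW19} characterized the covariance matrices of $k$-extendible bipartite states. Their criterion yields Theorem~\ref{thm:bound} when $N=2$ and $1/\eta_1$ is an integer. Ahmed and Smith~\cite{AS26a} introduced the same matrix inequality for noninteger $k$. They showed that it is preserved by Gaussian operations, and that a Gaussian state satisfying it arises from attenuation followed by a Gaussian unitary. For $N=2$ their inequality describes our set $\mathcal V(\eta)$. For unrestricted operations, Ahmed and Smith~\cite{AS26b} proved Hastings' conjecture that an erasure channel with erasure probability at least $1/2$ cannot simulate a less noisy one, and the optimal fidelity over such channels is the subject of~\cite{CAS26}. The value $1/2$ is the known threshold for positive quantum capacity of a pure-loss channel~\cite{WPG07}. What we add is the whole region of joint second moments of $N$ sites, under unrestricted operations and at all transmissivities, together with its realization by stable time-invariant systems.

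Some restrictions should be kept in mind. The noise entering each link is vacuum, and no signal travels upstream. Each node may contain auxiliary systems, and it suffers no unwanted internal noise. We place no bound on energy, on the number of channels, or on convergence time.

\textit{Notation.} The adjoint of an operator $X$ is $X^*$. For a matrix, $\top$ is the transpose, $\dagger$ is the conjugate transpose, and $\re$ and $\im$ are taken entrywise. The trace norm is $\norm{\cdot}_1$. A quantum operation $\Phi$ is a completely positive trace-preserving map, and $\Phi^*$ is its adjoint, applied entrywise to a column of operators. We write $\mathcal D[L]\rho=L\rho L^*-\frac12(L^*L\rho+\rho L^*L)$ and $\Sigma_n=I_n\otimes\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Interiors are taken in the space of real symmetric matrices.

\section{Preliminaries}\label{sec:pre}

There are $N\ge2$ sites. Site $j$ holds a \emph{target mode} with quadratures $\hat\xi_j=[\hat q_j\;\hat p_j]^\top$ and annihilation operator $\hat a_j=(\hat q_j+i\hat p_j)/\sqrt2$. We order the variables by site, $\hat x=[\hat\xi_1^\top\cdots\hat\xi_N^\top]^\top$, and put $\Sigma=\Sigma_N$. The covariance matrix $V$ of a state with finite second moments is defined by
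\[
\langle\hat x\hat x^\top\rangle-\langle\hat x\rangle\langle\hat x\rangle^\top=V+\tfrac i2\Sigma .
\]
The possible covariance matrices form the set $\mathcal Q$ of real symmetric $V$ with $V+\frac i2\Sigma\ge0$. We use the standard facts on Gaussian states collected in~\cite{W12}, namely Williamson's normal form, Gaussian purification and the Bloch--Messiah decomposition.

The \emph{node} at site $j$ consists of the target mode and an auxiliary system. It has a Hamiltonian $\hat H_j$ and a coupling vector $\hat L_j=[\hat L_{j1}\cdots\hat L_{jK}]^\top$ to $K$ field channels. We allow any operators for which the Hudson--Parthasarathy equation~\cite{HP84} of the node has a unitary solution $U_j(t)$. This includes all bounded operators. It also includes \emph{linear} nodes, which have finitely many modes, a quadratic $\hat H_j$ and a linear $\hat L_j$.

The input of node $1$ is vacuum. The output of node $j$ passes through \emph{link} $j$ and becomes the input of node $j+1$. The link mixes each channel with fresh vacuum on a beam splitter of transmissivity $\eta_j\in(0,1]$. We denote this pure-loss operation by $\Lambda_{\eta_j}$, and we set
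\[
\eta_0=\bar\eta_0=0,\qquad \tau_{jj}=1,\qquad \tau_{jk}=\eta_j\cdots\eta_{k-1}\ \ (k>j),\qquad \tau_{jk}=0\ \ (k<j).
\]
The evolution of the cascade over $[0,t]$ is obtained by applying $U_1(t),\Lambda_{\eta_1},U_2(t),\dots,U_N(t)$ in turn and discarding the field. For bounded operators and for linear nodes this gives the usual master equation $\dot\rho=\mathcal L\rho$~\cite{G93,GJ09}, where
\begin{equation}\label{master}
\mathcal L\rho=\sum_j\Big(-i[\hat H_j,\rho]+\sum_a\mathcal D[\hat L_{ja}]\rho\Big)
+\sum_{j<k}\sqrt{\tau_{jk}}\sum_a\Big([\hat L_{ja}\rho,\hat L_{ka}^*]+[\hat L_{ka},\rho\hat L_{ja}^*]\Big).
\end{equation}

A cascade is \emph{stable} if all initial states converge in trace norm to the same state. For a linear cascade this means that the drift matrix is Hurwitz. A stable cascade \emph{generates} the reduced steady state of the target modes. If that state has finite second moments, the cascade \emph{assigns} its covariance matrix. Our problem is to find the sets
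\begin{align*}
\mathcal A_{\rm lin}(\eta)&=\{V:\ V\text{ is assigned by a stable cascade of linear nodes}\},\\
\mathcal A(\eta)&=\{V:\ V\text{ is assigned by a stable cascade}\}.
\end{align*}

We compare cascades with a wider class of schemes. Let $\mathcal F$ be the bosonic Fock space over a separable one-particle space. A \emph{one-way protocol} is a list of arbitrary quantum operations $\Phi_1,\dots,\Phi_N$. The operation $\Phi_j$ maps an incoming field on $\mathcal F$ to the $j$th target mode and an outgoing field, which then suffers $\Lambda_{\eta_j}$. The first operation has no input, and the last outgoing field is discarded. This covers time-varying control, local measurements and error-correcting codes of any length. Let $\mathcal S(\eta)$ be the trace-norm closure of the set of target states prepared by such protocols. A cascade started in a product state and run for time $t$ is a one-way protocol. Hence
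\begin{equation}\label{inS}
\text{every state generated by a stable cascade belongs to }\mathcal S(\eta).
\end{equation}

We now introduce the set that will solve the problem. With $T_j=\diag[\sqrt{\tau_{j1}},\dots,\sqrt{\tau_{jN}}]\otimes I_2$, define
\begin{equation}\label{Vset}
\mathcal V(\eta)=\Big\{\sum_{j=1}^N(1-\eta_{j-1})\,T_jV_jT_j\ :\ V_1,\dots,V_N\in\mathcal Q\Big\}.
\end{equation}
A telescoping sum gives
\begin{equation}\label{telescope}
\sum_{j\le k}(1-\eta_{j-1})\tau_{jk}=1\quad\text{for every }k,
\end{equation}
so $\mathcal V(\eta)\subset\mathcal Q$, with equality if all links are lossless. Let $P_j$ be the coordinate projection onto the sites $j,\dots,N$, with $P_{N+1}=0$. We say that a matrix $E$ \emph{lives on the sites $\ge j$} if $E=P_jEP_j$.

\begin{lem}\label{lem:alg}
(a) A matrix $V$ belongs to $\mathcal V(\eta)$ if and only if
\begin{equation}\label{lmi}
V+\tfrac i2\Sigma=\sum_j(1-\eta_{j-1})E_j,\qquad E_j\ge0,\qquad \im E_j=\tfrac12T_j\Sigma T_j,
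\end{equation}
for some matrices $E_j$ living on the sites $\ge j$. The set $\mathcal V(\eta)$ is closed and convex, and it is the closure of its interior.

(b) Let $\Omega$ be real, skew-symmetric and block diagonal with respect to the sites. If the matrices $\Gamma_j=E_j+\sum_{k>j}(1-\eta_{k-1})E_k$ satisfy $\im\Gamma_j=\frac12P_j\Omega P_j$ for all $j$, then $\im E_j=\frac12T_j\Omega T_j$ for all $j$.
\end{lem}

\begin{proof}
(a) The matrix $T_j$ is invertible on the sites $\ge j$. So the admissible $E_j$ are exactly the matrices $T_j(V_j+\frac i2\Sigma)T_j$ with $V_j\in\mathcal Q$, and the equivalence follows from~\eqref{telescope}. Convexity is clear. Each summand in~\eqref{lmi} lies between $0$ and $V+\frac i2\Sigma$, so closedness follows by passing to subsequences. Any real positive semidefinite matrix can be added to $E_1$. The interior is therefore nonempty, and hence dense.

(b) We have $E_N=\Gamma_N$ and $E_j=\Gamma_j-\Gamma_{j+1}+\eta_jE_{j+1}$. Likewise $T_N^2=P_N$ and $T_j^2=P_j-P_{j+1}+\eta_jT_{j+1}^2$. Since $\Omega$ commutes with all $P_j$ and $T_j$, backward induction gives the claim.
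\end{proof}

The next lemma allows us to pass from approximate to exact assignment.

\begin{lem}\label{lem:convex}
The sets $\mathcal A_{\rm lin}(\eta)$ and $\mathcal A(\eta)$ are convex. Consequently each contains the interior of its closure.
\end{lem}

\begin{proof}
Run two stable cascades, assigning $V$ and $V'$, side by side on disjoint sets of channels. The joint cascade converges to the product of the two steady states. This is clear for product initial states, and their linear span is dense in the trace class. At site $j$, take $\sqrt p\,\hat\xi_j+\sqrt{1-p}\,\hat\xi_j'$ as the target mode and the orthogonal combination as an auxiliary mode. This local change of variables preserves linearity, and the assigned matrix is $pV+(1-p)V'$. The last statement holds for every convex set in a finite-dimensional space.
\end{proof}

\section{The linear realization}\label{sec:lin}

\subsection{The assignable covariance matrices}

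Formula~\eqref{Vset} suggests a construction. The first node prepares a field with covariance matrix $V_1$ and sends it down the line. The later nodes cannot remove the noise that enters through a link. They can, however, give it any shape $V_j$, by applying a symplectic transformation before the link and its inverse after it. The following theorem shows that linear nodes can do this and nothing more.

\begin{thm}\label{thm:lin}
For every $\eta\in(0,1]^{N-1}$,
\[
\inte\mathcal V(\eta)\subset\mathcal A_{\rm lin}(\eta)\subset\mathcal V(\eta).
\]
\end{thm}

\begin{proof}
We begin with the second inclusion. Consider a stable linear cascade. The $2K$ quadratures of a vacuum field have the It\^o matrix $\Theta=\frac12(I+i\Sigma_K)\ge0$. Let $f_j(t)$ be the real impulse response from the input of node $j$ to $\hat x$, and put
\[
E_j=\int_0^\infty f_j(t)\Theta f_j(t)^\top dt .
\]
Then $E_j\ge0$, and $E_j$ lives on the sites $\ge j$. An independent vacuum field enters the input of node $j$ with amplitude $\sqrt{1-\eta_{j-1}}$. Hence $V+\frac i2\Sigma=\sum_j(1-\eta_{j-1})E_j$.

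The nodes $j,\dots,N$, driven by vacuum, form another stable cascade, because the drift matrix is block triangular. By the same calculation, its steady-state matrix of second moments is $E_j+\sum_{k>j}(1-\eta_{k-1})E_k$. By the commutation relations, this matrix has imaginary part $\frac12P_j\Sigma P_j$. Lemma~\ref{lem:alg} now gives $V\in\mathcal V(\eta)$.

For the first inclusion, by Lemma~\ref{lem:convex} it suffices to approximate each matrix $V=\sum_j(1-\eta_{j-1})T_jV_jT_j$. Take $K=2N$. Purification of $V_j$ gives a symplectic matrix $S_j$ on $K$ modes with
\[
V_j=\tfrac12\Upsilon S_jS_j^\top\Upsilon^\top,\qquad \Upsilon=[I_{2N}\;\;0].
\]
Put $S_{N+1}=I$. Suppose for the moment that a symplectic matrix can be applied instantaneously to the quadratures of a field. Let node $j$ be the series connection of three elements: the transformation $S_j$, the target mode with zero Hamiltonian and coupling $\hat a_j$ to channel $j$ only, and the transformation $S_{j+1}^{-1}$.

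Write $u_j$ and $u_j'$ for the fields just before and just after the $j$th target mode, and $v_j$ for the vacuum field that enters ahead of node $j$. Then
\begin{equation}\label{recursion}
u_1=S_1v_1,\qquad u_{j+1}=\sqrt{\eta_j}\,u_j'+\sqrt{1-\eta_j}\,S_{j+1}v_{j+1}.
\end{equation}
The fields $u_j$ and $u'_j$ differ only in channel $j$. The $k$th target mode responds to channel $k$ of $u_k$ with the transfer function $-(s+\frac12)^{-1}$. Therefore
\[
\hat x(s)=-\frac1{s+1/2}\sum_j\sqrt{1-\eta_{j-1}}\;T_j\Upsilon S_j\,v_j(s).
\]
Since $\frac1{2\pi}\int(\omega^2+\frac14)^{-1}d\omega=1$, the steady-state covariance matrix is $V$.

It remains to replace the instantaneous transformations by linear nodes. Consider one mode $\hat b=(\hat q+i\hat p)/\sqrt2$ with coupling vector $\sqrt2\,e\,\hat b$, where $e\in\mathbb C^K$ is a unit vector. With $\hat H=\delta\hat b^*\hat b$ it is stable, and at $s=0$ it multiplies the field component along $e$ by $(i\delta-1)/(i\delta+1)$. This can be any phase factor other than $1$. With $\hat H=\frac\chi2(\hat q\hat p+\hat p\hat q)$ and $|\chi|<1$ it is again stable, and at $s=0$ it acts on the two quadratures of that component as
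\[
-\diag\Big[\frac{1+\chi}{1-\chi},\ \frac{1-\chi}{1+\chi}\Big].
\]
By the Bloch--Messiah decomposition and the spectral theorem for unitary matrices, every symplectic matrix $S$ is a product of such factors. So $S=\mathbb G(0)$, where $\mathbb G$ is the transfer function of a stable linear system. Scaling the Hamiltonian of that system by $1/\epsilon$ and its coupling vector by $1/\sqrt\epsilon$ gives the transfer function $\mathbb G(\epsilon s)$. On the imaginary axis this is bounded uniformly in $\epsilon$, and it tends pointwise to $S$ as $\epsilon\to0$.

After these replacements the cascade is linear and stable. Its transfer function from $(v_1,\dots,v_N)$ to $\hat x$ is $(s+\frac12)^{-1}$ times a uniformly bounded matrix, and it converges pointwise to the ideal transfer function above. By dominated convergence, the assigned covariance matrix tends to $V$.
\end{proof}

Because $\mathcal V(\eta)$ is a sum of sets, a quadratic cost can be minimized one summand at a time.

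\begin{cor}\label{cor:cost}
Let $C$ be a real matrix with $2N$ columns. The total variance of the entries of $C\hat x$ satisfies
\begin{equation}\label{cost}
J_\eta(C)\triangleq\inf_{V\in\mathcal V(\eta)}\tr(CVC^\top)=\frac12\sum_{j=1}^N(1-\eta_{j-1})\norm{CT_j\Sigma T_jC^\top}_1 .
\end{equation}
\end{cor}

\begin{proof}
It suffices to show that $\inf_{V\in\mathcal Q}\tr(BVB^\top)=\frac12\norm{B\Sigma B^\top}_1$ for real $B$. If $B$ has full column rank, Williamson's theorem gives $B=UD^{1/2}S$, where $U$ is a real isometry, $S$ is symplectic and $D=\diag[d_1,\dots,d_N]\otimes I_2>0$. The set $\mathcal Q$ is invariant under $V\mapsto SVS^\top$. Each $2\times2$ diagonal block of a matrix in $\mathcal Q$ has trace at least $1$, with equality for the vacuum. Hence both sides equal $\sum_kd_k$. For general $B$, append the rows $\epsilon I$ and let $\epsilon$ decrease to $0$; the infima over $\epsilon$ and over $V$ commute.
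\end{proof}

\begin{cor}\label{cor:pure}
The covariance matrix $V$ of a pure Gaussian state belongs to $\mathcal V(\eta)$ if and only if, for every $k$ with $\eta_k<1$, the state is a product between the sites $1,\dots,k$ and the sites $k+1,\dots,N$.
\end{cor}

\begin{proof}
Take $V_j=V$ for all $j$ in~\eqref{Vset}. By~\eqref{telescope}, the result is $V$ with its $(k,l)$ and $(l,k)$ blocks multiplied by $\sqrt{\tau_{kl}}$ for $k\le l$. Under the product condition this is $V$ itself.

Conversely, assume~\eqref{lmi} and let $\eta_k<1$. By Williamson's theorem, if $V'$ is an $n$-mode covariance matrix, then the kernel of $V'+\frac i2\Sigma_n$ has dimension at most $n$, with equality exactly when the Gaussian state is pure. So $\mathcal N=\ker(V+\frac i2\Sigma)$ has dimension $N$, and $\mathcal N\subset\ker E_{k+1}$ by~\eqref{lmi}. On the sites $\ge k+1$, the matrix $E_{k+1}$ is congruent to some $V'+\frac i2\Sigma_{N-k}$. Hence $\dim P_{k+1}\mathcal N\le N-k$. It follows that $\mathcal N$ contains a $k$-dimensional space of vectors supported on the first $k$ sites. The reduced state of these sites is therefore pure.
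\end{proof}

\subsection{Example}

\begin{exmp}\label{ex:epr}
For sites $k<l$, let $C\hat x=[\hat q_k-\hat q_l\;\;\hat p_k+\hat p_l]^\top$. The cost is the Einstein--Podolsky--Rosen variance, which is at least $2$ for separable states~\cite{DGCZ00}. Here $\frac12\norm{CT_j\Sigma T_jC^\top}_1=|\tau_{jk}-\tau_{jl}|$. By~\eqref{telescope}, the terms $j\le k$ of~\eqref{cost} add up to $1-\tau_{kl}$, and so do the terms $k<j\le l$. Thus
\begin{equation}\label{epr}
J_\eta(C)=2(1-\tau_{kl}).
\end{equation}
For comparison, insert a lossy link into the cascade of~\cite[Realization~2]{MWPY} for a two-mode squeezed state with parameter $\alpha$. The drift matrix remains $-I$, and the off-diagonal blocks of the diffusion matrix are multiplied by $\sqrt{\eta_1}$. The cost becomes $2(\cosh2\alpha-\sqrt{\eta_1}\sinh2\alpha)$, whose minimum over $\alpha$ is $2\sqrt{1-\eta_1}$. Measured in decibels below the separable bound, this is exactly half of the optimum~\eqref{epr}.
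\end{exmp}

\section{The nonlinear realization}\label{sec:nonlin}

We now drop the assumption of linearity. We first bound what any one-way protocol can do, and then show that time-invariant cascades reach the bound.

\subsection{A bound for all one-way protocols}

The bound in Theorem~\ref{thm:lin} rested on splitting $\hat x$ into a sum of responses to independent noises. A nonlinear node destroys this splitting. We shall recover the same matrix decomposition from two inequalities. For a node we use the Kadison--Schwarz inequality $\Phi^*(X)^*\Phi^*(X)\le\Phi^*(X^*X)$. Applied to complex linear combinations of the entries of a column $y$ of bounded self-adjoint operators, it gives the matrix inequality
\begin{equation}\label{KS}
\tr\big[\sigma\,\Phi^*(y)\Phi^*(y)^\top\big]\le\tr\big[\Phi(\sigma)\,yy^\top\big]
\end{equation}
for every state $\sigma$, the traces being taken entrywise. For a link with at least $50\%$ loss we use the following strengthening of~\eqref{KS}. The essential point is that the matrix $R$ is real.

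\begin{lem}\label{lem:link}
Let $0<\theta\le1/2$, let $\sigma$ be a state on $\mathcal F$, and let $y$ be a column of bounded self-adjoint operators on $\mathcal F$. Put $z=\Lambda_\theta^*(y)$ and $M=\tr[\Lambda_\theta(\sigma)yy^\top]$. Then there is a real symmetric matrix $R$ such that
\[
R\le M,\qquad \tr[\sigma zz^\top]\le\theta M+(1-\theta)R .
\]
The rows and columns of $R$ that correspond to zero entries of $y$ vanish.
\end{lem}

\begin{proof}
Let $\mathfrak h$ be the one-particle space, and identify $\mathcal F^{\otimes3}$ with the Fock space over $\mathfrak h\otimes\mathbb C^3$. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb C^3$ and put
\[
u=\sqrt\theta\,e_1+\sqrt\theta\,e_2+\sqrt{1-2\theta}\,e_3 .
\]
Let $W:\mathcal F\to\mathcal F^{\otimes3}$ be the isometry obtained by second quantization of $f\mapsto f\otimes u$. It describes a beam splitter with three outputs. If $X^{(l)}$ denotes $X$ acting on the $l$th factor, then $\Lambda_\theta^*(X)=W^*X^{(1)}W$.

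Let $\phi$ be a purification of $\sigma$; all operators act trivially on the purifying factor. Put $\psi=W\phi$ and
\[
R_{ab}=\langle\psi,\,y_a^{(1)}y_b^{(2)}\psi\rangle .
\]
This number is real, because the two operators are self-adjoint and commute. The unitary $\mathsf F$ that exchanges the first two factors fixes $\psi$, so $R$ is symmetric. Given a complex vector $c$, put $X=\sum_ac_ay_a$ and $\zeta=X^{(1)}\psi$. Then $\mathsf F\zeta=X^{(2)}\psi$, and
\begin{equation}\label{three}
c^\dagger Mc=\norm\zeta^2,\qquad c^\dagger Rc=\langle\zeta,\mathsf F\zeta\rangle,\qquad c^\dagger\tr[\sigma zz^\top]c=\norm{W^*\zeta}^2 .
\end{equation}
In particular $R\le M$.

Put $v=(e_1-\sqrt\theta\,u)/\sqrt{1-\theta}$, and complete $u,v$ to an orthonormal basis $u,v,w$. The vector $\psi$ has no photons in the modes $\mathfrak h\otimes w$. Since $w\perp e_1$, the operator $X^{(1)}$ does not act on these modes. So $\zeta$ lies in the Fock space over $\mathfrak h\otimes\operatorname{span}\{u,v\}$. Write $\zeta=\sum_{n\ge0}\zeta_n$, where $\zeta_n$ has exactly $n$ photons in $\mathfrak h\otimes v$. Then $\norm{W^*\zeta}=\norm{\zeta_0}$.

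The operator $\mathsf F$ is the second quantization of the permutation $\pi$ of $e_1$ and $e_2$. We have $\pi u=u$ and $\langle v,\pi v\rangle=-r$, where $r=\theta/(1-\theta)$. Hence the compression of $\pi$ to $\operatorname{span}\{u,v\}$ is $\diag[1,-r]$. Second quantization commutes with compression, so $\langle\zeta,\mathsf F\zeta\rangle=\sum_n(-r)^n\norm{\zeta_n}^2$. Consequently
\begin{equation}\label{weights}
\theta\norm\zeta^2+(1-\theta)\langle\zeta,\mathsf F\zeta\rangle=\sum_{n\ge0}\big[\theta+(1-\theta)(-r)^n\big]\norm{\zeta_n}^2 .
\end{equation}
The coefficient for $n=0$ is $1$. Since $r\le1$, every other coefficient is at least $\theta-(1-\theta)r=0$. The sum is therefore at least $\norm{\zeta_0}^2$. By~\eqref{three}, this is the second inequality.
\end{proof}

\begin{rem}
The use of the real correlation matrix between two copies of a receiver follows~\cite{LKAW19}. There the receiver has an integer number $k$ of copies, and the inequality comes from averaging over them. Identity~\eqref{weights} takes the place of that average when $1/\theta$ is not an integer. The weights $(-r)^n$ are those in Friedgut's spectral proof of the biased Erd\H{o}s--Ko--Rado theorem~\cite{F08}. For erasure channels, noninteger numbers of receivers are treated by graph-theoretic methods in~\cite{AS26b,CAS26}.
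\end{rem}

\begin{thm}\label{thm:bound}
If $\rho\in\mathcal S(\eta)$ has finite second moments, then its covariance matrix belongs to $\mathcal V(\bar\eta)$.
\end{thm}

\begin{proof}
Let $\bar T_j$ be the matrix $T_j$ formed with $\bar\eta$. We first suppose that $\rho$ is the output of a protocol. We also replace $\hat x$ by a column $x$ of $2N$ bounded self-adjoint operators whose $j$th pair acts on the $j$th target mode. Put $\Gamma=\langle xx^\top\rangle-\langle x\rangle\langle x\rangle^\top$ and $\Omega=2\im\Gamma$. The matrix $\Omega$ is block diagonal, since operators at different sites commute. We claim that
\begin{equation}\label{claim}
\Gamma=\sum_{j:\ \bar\eta_{j-1}<1}(1-\bar\eta_{j-1})E_j,\qquad E_j\ge0,\qquad\im E_j=\tfrac12\bar T_j\Omega\bar T_j,
\end{equation}
with $E_j$ living on the sites $\ge j$.

Let $\sigma_j$ and $\sigma_j'$ be the reduced states of the fields entering and leaving node $j$, so that $\sigma_{j+1}=\Lambda_{\eta_j}(\sigma'_j)$. Let $\Psi_j$ be the quantum operation from the input of node $j$ to the target modes $j,\dots,N$. We pull the observables back to the fields by setting
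\[
y_j=\Psi_j^*(P_jx),\qquad z_j=\Lambda_{\eta_j}^*(y_{j+1})\ \ (j<N),\qquad z_N=0 .
\]
Define
\[
\Xi_j=P_j\langle xx^\top\rangle P_j,\qquad M_j=\tr[\sigma_jy_jy_j^\top],\qquad M_j'=\tr[\sigma_j'z_jz_j^\top],\qquad\Delta_j=\Xi_j-M_j .
\]
Node $1$ has no input, so $y_1=\langle x\rangle$ and $\Delta_1=\Gamma$.

Consider node $j$. We have $y_j=\Phi_j^*(b_j)$ with $b_j=(P_j-P_{j+1})x+z_j$. In the state $\Phi_j(\sigma_j)$, the expectation of $b_jb_j^\top$ agrees with $\Xi_j$ in the rows and columns of site $j$, and with $M_j'$ elsewhere. It therefore equals $\Xi_j-\Xi_{j+1}+M_j'$. By~\eqref{KS},
\begin{equation}\label{node}
\Delta_j\ge\Xi_{j+1}-M_j' .
\end{equation}
In particular $\Delta_N\ge0$.

Next consider link $j$. There is a real symmetric matrix $R_{j+1}$, living on the sites $\ge j+1$, such that
\begin{equation}\label{link}
R_{j+1}\le M_{j+1},\qquad M_j'\le\bar\eta_jM_{j+1}+(1-\bar\eta_j)R_{j+1}.
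\end{equation}
For $\eta_j\le1/2$ this is Lemma~\ref{lem:link}. For $\eta_j>1/2$ take $R_{j+1}=0$ and use~\eqref{KS}. Put $\Gamma_1=\Gamma$ and $\Gamma_j=\Xi_j-R_j$ for $j\ge2$. From~\eqref{node} and~\eqref{link} we obtain
\begin{equation}\label{chain}
\im\Gamma_j=\tfrac12P_j\Omega P_j,\qquad\Gamma_j\ge\Delta_j,\qquad
\Delta_j\ge\bar\eta_j\Delta_{j+1}+(1-\bar\eta_j)\Gamma_{j+1}\ \ (j<N).
\end{equation}

Now define $D_N=0$ and $D_j=\bar\eta_jD_{j+1}+(1-\bar\eta_j)\Gamma_{j+1}$. Backward induction in~\eqref{chain} gives $D_j\le\Delta_j\le\Gamma_j$. So $E_j=\Gamma_j-D_j$ is positive semidefinite, and it lives on the sites $\ge j$. The recursion for $D_j$ can be written as $D_j=D_{j+1}+(1-\bar\eta_j)E_{j+1}$, whence
\[
\Gamma_j=E_j+\sum_{k>j}(1-\bar\eta_{k-1})E_k .
\]
Lemma~\ref{lem:alg}(b), applied with $\bar\eta$, now proves~\eqref{claim}.

Each summand in~\eqref{claim} lies between $0$ and $\Gamma$. Hence the existence of such a decomposition is preserved under limits of $\Gamma$. It follows that~\eqref{claim} holds for every $\rho\in\mathcal S(\eta)$. Finally, suppose that $\rho$ has finite second moments, and take $x_a=g_n(\hat x_a)$ with $g_n(t)=\max\{-n,\min\{t,n\}\}$. By dominated convergence, $g_n(\hat x_a)\rho^{1/2}\to\hat x_a\rho^{1/2}$ in Hilbert--Schmidt norm. So $\Gamma\to V+\frac i2\Sigma$, and Lemma~\ref{lem:alg}(a) gives $V\in\mathcal V(\bar\eta)$.
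\end{proof}

\subsection{The assignable covariance matrices}

A protocol uses a prescribed initial state and external timing. A stable cascade has neither. The next theorem shows that this makes no difference to the states that can be approximated.

\begin{thm}\label{thm:auto}
For every $\eta\in(0,1]^{N-1}$, the trace-norm closure of the set of states generated by stable cascades is $\mathcal S(\eta)$. Nodes with bounded operators and finite-dimensional auxiliary systems suffice. If $\rho\in\mathcal S(\eta)$ has finite second moments, the approximating cascades can be chosen so that their assigned covariance matrices converge to that of $\rho$.
\end{thm}

The proof is in the Appendix. It places a randomly advancing clock in the first node and broadcasts its reading through the lossy links. We can now state the main result.

\begin{thm}\label{thm:main}
Let $\eta\in(0,1]^{N-1}$, and let $\bar\eta$ be given by~\eqref{etabar}. Then
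\[
\inte\mathcal V(\bar\eta)\subset\mathcal A(\eta)\subset\mathcal V(\bar\eta).
\]
Moreover, the zero-mean Gaussian state with covariance matrix $V$ is a trace-norm limit of states generated by stable cascades if and only if $V\in\mathcal V(\bar\eta)$.
\end{thm}

\begin{proof}
The second inclusion and the ``only if'' statement follow from~\eqref{inS} and Theorem~\ref{thm:bound}. For the converse, let $V\in\mathcal V(\bar\eta)$, and let $\rho_V$ be the corresponding zero-mean Gaussian state. We show that $\rho_V\in\mathcal S(\eta)$.

First, $\rho_V\in\mathcal S(\bar\eta)$. Choose the matrices $S_j$ as in the proof of Theorem~\ref{thm:lin}, with $\bar\eta$ in place of $\eta$, and let the field consist of $2N$ modes, initially in vacuum. Node $j$ applies the Gaussian unitary of $S_j$, keeps mode $j$ as its target, replaces it by vacuum, and applies the Gaussian unitary of $S_{j+1}^{-1}$. The recursion~\eqref{recursion} holds for the quadratures of these modes, so the output is $\rho_V$.

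Second, $\mathcal S(\bar\eta)\subset\mathcal S(\eta)$. By the truncation in part~1 of the Appendix, it suffices to treat protocols that send a finite-dimensional system over each link. Suppose that $\eta_j>1/2$. For every $m$, a finite-dimensional quantum system can be encoded into $2m-1$ finite-dimensional shares so that it is exactly recoverable from any $m$ of them~\cite{CGL99}. Send each share as a single photon, using one mode for each of its basis states. The photons arrive independently, each with probability $\eta_j$. The receiver measures the total photon number of each share, which identifies the surviving shares without disturbing them. At least $m$ shares survive with probability tending to $1$ as $m\to\infty$. So link $j$ simulates a lossless link to any accuracy.

Thus $\rho_V\in\mathcal S(\eta)$. Theorem~\ref{thm:auto} gives the ``if'' statement, and it shows that $V$ is in the closure of $\mathcal A(\eta)$. Lemma~\ref{lem:convex} then gives the first inclusion.
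\end{proof}

\begin{cor}\label{cor:final}
Let $\eta\in(0,1]^{N-1}$.
\begin{enumerate}
\item[(a)] The infimum of $\tr(CVC^\top)$ is $J_\eta(C)$ over stable linear cascades. It is $J_{\bar\eta}(C)$ over all stable cascades, and also over all one-way protocols.
\item[(b)] The sets $\mathcal A_{\rm lin}(\eta)$ and $\mathcal A(\eta)$ have the same closure if and only if no $\eta_k$ lies in the interval $(1/2,1)$.
\item[(c)] A zero-mean pure Gaussian state is a trace-norm limit of states generated by stable cascades if and only if it is a product across every link with $\eta_k\le1/2$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:lin}, \ref{thm:bound} and~\ref{thm:main}, together with the truncation in part~1 of the Appendix for the statement on protocols. If no $\eta_k$ lies in $(1/2,1)$, then $\bar\eta=\eta$. If some $\eta_k$ does, then~\eqref{epr} with $l=k+1$ gives $J_\eta(C)>0=J_{\bar\eta}(C)$. This proves (b). Part (c) follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:pure}.
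\end{proof}

\subsection{Examples}

\begin{exmp}
Return to Example~\ref{ex:epr} with $k=1$ and $l=N$, and regard the intermediate nodes as repeater stations. If every $\eta_j\le1/2$, the infimum of the end-to-end variance over all one-way protocols is $2(1-\eta_1\cdots\eta_{N-1})$. Two linear end nodes approach this value with no stations at all. If instead every $\eta_j>1/2$, nonlinear time-invariant nodes bring the variance arbitrarily close to zero, however long the line is.
\end{exmp}

\begin{exmp}
Consider a cluster state with adjacency matrix $B$. Its quality is measured by the total variance of the nullifiers $\hat p_k-\sum_lB_{kl}\hat q_l$. For this cost, the $(k,l)$ entry of $CT_j\Sigma T_jC^\top$ is $(\tau_{jk}-\tau_{jl})B_{kl}$.

Take the four-mode linear cluster of~\cite[Example~3]{MWPY}, with all transmissivities equal to $\theta$. For a $4\times4$ real skew-symmetric tridiagonal matrix with superdiagonal $(a,b,c)$, half the trace norm is $\sqrt{(|a|+|c|)^2+b^2}$. Formula~\eqref{cost} therefore gives
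\[
J_\eta(C)=(1-\theta)\Big[\sqrt{(1+\theta^2)^2+\theta^2}+\sqrt{(1+\theta-\theta^2)^2+(1-\theta)^2}+\sqrt{1+(1-\theta)^2}+1\Big].
\]
At $\theta=1/2$ this equals $(\sqrt{29}+\sqrt5+2)/4\approx2.41$. Linear cascades approach this value, and no one-way protocol goes below it. The loss in any one of the three links, taken alone, would give only the bound $1$. For every $\theta>1/2$, the infimum over nonlinear cascades is $0$.
\end{exmp}

\section{Conclusion}

We have solved, up to boundary points, the covariance assignment problem for cascades with pure-loss links and unrestricted local resources. Linear nodes give the set $\mathcal V(\eta)$, and arbitrary nodes give $\mathcal V(\bar\eta)$. Membership in either set is a semidefinite feasibility problem, and the optimal quadratic costs are given by~\eqref{cost}. When every link loses at least half of its photons, a designer whose objective depends continuously on the covariance matrix gives up nothing by using linear time-invariant systems. We have not decided which boundary points are assigned exactly, and the nonlinear construction makes no attempt at economy. Links with thermal noise, and networks in which a node has several predecessors, are not covered by our characterization.

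\section*{Appendix}

Here we prove Theorem~\ref{thm:auto}. One inclusion is~\eqref{inS}, so we must approximate a given $\rho\in\mathcal S(\eta)$. The use of a dissipative clock to run a sequence of operations goes back to~\cite{VWC09,KWE13}, and dissipative versions of protocols with classical communication appear in~\cite{VMC11}. The additional requirement here is that the entire generator must have the cascade form~\eqref{master}.

By a \emph{generator} we mean a map of the form~\eqref{master}. Positive multiples of generators are generators. So are sums, since different terms can use different channels. A term $\mathcal D[\hat L]$ at a single node is a generator, realized by a channel to which no other node is coupled.

\subsection*{1. Reduction to finite dimensions}

Let $\Pi_n$ be finite-rank projections that increase to the identity and fix the vacuum $\ket0$. Define
\[
\mathcal T_n(\omega)=\Pi_n\omega\Pi_n+\tr[(1-\Pi_n)\omega]\,\ket0\bra0 .
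\]
Then $({\rm id}\otimes\mathcal T_n)(\omega)\to\omega$ in trace norm for every joint state $\omega$. Insert such an operation before each link of a protocol. Quantum operations are contractive, so the outputs converge to the original output. Hence we may assume that each link carries at most $n$ photons in $m$ fixed modes.

Next apply $\mathcal T_d$ to every target mode, where $\Pi_d$ projects onto the first $d$ number states. The states $\mathcal T_d^{\otimes N}(\rho)$ lie in $\mathcal S(\eta)$ and tend to $\rho$. If $\rho$ has finite second moments, their covariance matrices converge as well. Indeed, for a quadrature $\hat x_a$ of mode $j$, the operator $\hat x_a(\hat a_j^*\hat a_j+1)^{-1/2}$ is bounded. So both $\hat x_a\Pi_d\rho^{1/2}$ and $\Pi_d\hat x_a\Pi_d\rho^{1/2}$ tend to $\hat x_a\rho^{1/2}$ in Hilbert--Schmidt norm.

For fixed $d$, the state $\mathcal T_d^{\otimes N}(\rho)$ is a limit of outputs of protocols with $d$-level targets. On these levels, trace-norm convergence implies convergence of all moments. It therefore suffices to treat the output $\rho$ of a protocol with $d$-level targets and links truncated as above, and to approximate it by generated states on the same $d$ levels.

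\subsection*{2. Realization by a sequence of generators}

Give node $j$ a $d$-level target, a group of $m$ receiving modes, a group of $m$ sending modes, and a finite-dimensional ancilla large enough to dilate $\Phi_j$. Truncate each group at $n$ photons. Let $\mathfrak G$ be the closure of the set of finite products of maps $e^{t\mathcal L}$, where $t\ge0$ and $\mathcal L$ is a generator on these spaces. The set $\mathfrak G$ is closed under composition. It contains every local unitary. It contains the reset of any local register to $\ket0$, which is the limit of the evolution under $\sum_i\mathcal D[\ket0\bra i]$. It also contains every evolution with continuously time-varying coefficients.

To transmit over link $j$ we use a standard state-transfer pulse, in the spirit of~\cite{CZKM97}. Let the receiving modes of node $j+1$ start in vacuum. Connect each sending mode $\hat s$ of node $j$ to the corresponding receiving mode $\hat r$ by its own channel, with couplings $\hat s$ and $-g(t)\hat r$, where
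\[
g(t)=\sqrt{e^{-t}/\kappa(t)},\qquad\kappa(t)=\delta+1-e^{-t},\qquad\delta>0 .
\]
The total photon number of the two groups cannot increase, so the truncation has no effect. Up to vacuum noise terms, the Heisenberg equations are
\[
\dot{\hat s}=-\tfrac12\hat s,\qquad\dot{\hat r}=-\tfrac12g^2\hat r+\sqrt{\eta_j}\,g\,\hat s .
\]
They give $\frac{d}{dt}(\sqrt\kappa\,\hat r)=\sqrt{\eta_j}\,e^{-t}\hat s(0)$. Thus $\hat r(t)$ equals $\sqrt{\eta_j}\,(1-e^{-t})\kappa(t)^{-1/2}\hat s(0)$ plus annihilation operators of modes in vacuum. After the sending modes are reset, this is a pure-loss operation, whose transmissivity tends to $\eta_j$ as $t\to\infty$ and $\delta\to0$.

Now reset all registers, apply the unitary dilation of $\Phi_1$, transmit over link $1$, apply the dilation of $\Phi_2$, and so on. This shows that $\mathfrak G$ contains a constant map $\Phi_\star(X)=\tr(X)\,\omega_\star$, where the reduced state of $\omega_\star$ on the targets is $\rho$.

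\subsection*{3. Realization with a shared clock}

Fix $0<\epsilon<1$. Since $e^{t\mathcal L}=\lim_k(1-t\mathcal L/k)^{-k}$, there are generators $\mathcal L_1,\dots,\mathcal L_\ell$ such that the quantum operation
\[
\Phi=(1-\mathcal L_\ell)^{-1}\cdots(1-\mathcal L_1)^{-1}
\]
satisfies $\norm{(\Phi-\Phi_\star)X}_1\le\epsilon\norm X_1$ for all $X$. A traceless fixed point of $\Phi$ must then vanish. So the fixed points of $\Phi$ are the multiples of a single state $\omega$, and $\norm{\omega-\omega_\star}_1\le\epsilon$.

Put $\mathcal L_0=0$, $\nu_0=\epsilon/\ell$ and $\nu_1=\dots=\nu_\ell=1$. Suppose that all nodes can read a classical clock $c\in\{0,\dots,\ell\}$, which advances cyclically at the rate $\nu_c$, and that they apply $\mathcal L_c$ while it shows $c$. The unnormalized conditional states obey
\begin{equation}\label{clock}
\dot\rho_c=\mathcal L_c\rho_c-\nu_c\rho_c+\nu_{c-1}\rho_{c-1},
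\end{equation}
with indices modulo $\ell+1$. A stationary solution satisfies $\rho_c=\nu_0(1-\mathcal L_c)^{-1}\cdots(1-\mathcal L_1)^{-1}\rho_0$ for $c\ge1$, and $\rho_0=\Phi\rho_0$. Hence the stationary solutions form a one-dimensional space. The solution of total trace one has $\rho_0=\omega/(1+\epsilon)$, and therefore
\begin{equation}\label{close}
\Big\|\sum_c\rho_c-\omega_\star\Big\|_1\le3\epsilon .
\end{equation}

\subsection*{4. Realization of the clock in cascade form}

Give node $1$ a clock register with basis $\ket c$. Give each node $j\ge2$ a register with basis vectors $\ket c$ and further basis vectors $\ket{c,c'}$ for $c\ne c'$. We build a generator from three parts, depending on a large parameter $\mu$.

The first part, $\mathcal L_{\rm s}$, contains the terms $\nu_c\mathcal D[\ket{c+1}\bra c]$ at node $1$. It also contains the generator with the coefficients $\sum_c\ket c\bra c_j\otimes\hat H_j^{(c)}$ and $\sum_c\ket c\bra c_j\otimes\hat L_j^{(c)}$, where $\hat H_j^{(c)}$ and $\hat L_j^{(c)}$ are the coefficients of $\mathcal L_c$. Thus each node obeys its own register.

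The second part consists of the terms $\mu\mathcal D[\ket c\bra{c,c'}]$, for all $c\ne c'$, at every node $j\ge2$.

The third part has one channel for each $j\ge2$ and each $c$. Only nodes $1$ and $j$ are coupled to it, through the respective operators
\[
\mu^2\ket c\bra c_1\quad\text{and}\quad-\frac{i\,h_{jc}}{2\mu\sqrt{\tau_{1j}}},\qquad\text{where}\quad h_{jc}=\sum_{c'\ne c}\big(\ket{c,c'}\bra{c'}+\ket{c'}\bra{c,c'}\big)_j .
\]

Apart from the clock jumps, all coefficients commute with the projections $\ket c\bra c_1$. So the block $(c,c')$ of an operator with respect to the first register, for $c\ne c'$, evolves on its own and decays at least at the rate $(\nu_c+\nu_{c'})/2$. The kernel of the total generator therefore consists of block diagonal operators. On these, $\mathcal D[\ket c\bra c_1]$ vanishes, and the cross term in~\eqref{master} for the channel $(j,c)$ acts as $-i\mu[h_{jc},\,\cdot\,]$ on block $c$ and as zero on the other blocks. On block diagonal operators the total generator is thus
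\begin{equation}\label{total}
\mu\mathcal L_{\rm f}+\mathcal L_{\rm s}+O(\mu^{-2}),
\end{equation}
where $\mathcal L_{\rm f}$ acts on block $c$ as
\[
\sum_{j\ge2}\Big(-i[h_{jc},\,\cdot\,]+\sum_{c''\ne c'}\mathcal D\big[\ket{c''}\bra{c'',c'}_j\big]\Big).
\]

Under this evolution every downstream register tends to $\ket c$. Indeed, $\ket c$ is stationary, and the levels $\ket{c'',c'}$ with $c''\ne c$ only decay. Each remaining pair $\ket{c'},\ket{c,c'}$ leaks into $\ket c$, because its damped evolution has the Hurwitz matrix $\left[\begin{smallmatrix}0&-i\\-i&-1/2\end{smallmatrix}\right]$. So $\mathcal P=\lim_{t\to\infty}e^{t\mathcal L_{\rm f}}$ exists and resets all downstream registers to the value of the first one. Its range consists of the operators $\sum_c(\ket c\bra c)^{\otimes N}\otimes\rho_c$. On this range, $\mathcal P\mathcal L_{\rm s}$ is exactly the right-hand side of~\eqref{clock}.

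Let $X_\mu$ be elements of the kernel of~\eqref{total} with $\norm{X_\mu}_1=1$, and let $X$ be a limit point as $\mu\to\infty$. Dividing by $\mu$ gives $\mathcal L_{\rm f}X=0$, so $\mathcal PX=X$. Applying $\mathcal P$ instead, and using $\mathcal P\mathcal L_{\rm f}=0$, gives $\mathcal P\mathcal L_{\rm s}X=0$. Hence $X$ is a nonzero multiple of the stationary state of~\eqref{clock}, and in particular $\tr X\ne0$. It follows that for large $\mu$ the kernel contains no nonzero traceless operator. The cascade then has a unique stationary state, and this state tends to that of~\eqref{clock} as $\mu\to\infty$. A finite-dimensional master equation with a unique stationary state converges to it from every initial state~\cite{SW10}. By~\eqref{close}, for large $\mu$ we obtain a stable cascade whose target state is within $4\epsilon$ of $\rho$.

Finally we restore the full oscillators. Extend the coefficients of node $j$ by zero to the levels $l\ge d$ of its target mode, and add the term $\mathcal D[\sum_{l\ge d}\ket{l-1}\bra l]$. The dynamics on the first $d$ levels is unchanged. The populations of the levels $l\ge d$ obey $\dot p_l=p_{l+1}-p_l$, so their sum tends to zero. Every solution therefore comes arbitrarily close to a state supported on the first $d$ levels at all sites. By contractivity it converges to the stationary state found above. This proves Theorem~\ref{thm:auto}. \qed

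\end{document}
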